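\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\tr}{tr}

\title{A Note on the Minimax Regret of Smooth and Strongly Convex Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study bandit optimization of smooth and strongly convex losses with condition number $\kappa$ over an arbitrary convex body in $\R^d$. We give an algorithm with regret $\tilde{\mathcal O}(d\sqrt{\kappa T})$, which closes the gap between $d\sqrt T$ and $d^{3/2}\sqrt T$ left by Hazan and Levy (2014) and Ito (2020). We also prove that this rate is optimal in all three parameters, up to logarithmic factors: for $\kappa\le d$ when the losses are chosen adaptively, and for $\kappa\le\sqrt d$ even when the loss is fixed.
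\end{abstract}

\section{Introduction}

A learner who allocates a budget, sets prices, or routes traffic often observes only the cost of the decision it made. It can experiment only with feasible decisions, and the best decision typically lies on the boundary of the feasible set, where there is little room to experiment. It is natural to ask how much regret the constraints add. This question has remained open even for smooth and strongly convex losses.

For such losses, Shamir~\cite{shamir} proved a lower bound of $\Omega(d\sqrt T)$ on the regret after $T$ rounds in dimension $d$. Hazan and Levy~\cite{hazanlevy} obtained regret $\tilde{\mathcal O}(d\sqrt{(\nu+\kappa)T})$, where $\kappa$ is the condition number and $\nu$ is the parameter of a self-concordant barrier for the domain. Their queries stay in an ellipsoid contained in the domain. On the cube or the simplex $\nu$ is at least of order $d$, and the bound becomes $d^{3/2}\sqrt T$. Ito~\cite{ito} reached $\tilde{\mathcal O}(d\sqrt T)$ for fixed $\kappa$ under the assumption that the optimum is interior; without this assumption his bound is again $\tilde{\mathcal O}(d^{3/2}\sqrt T)$. For general convex losses, Bakhtiari et al.~\cite{bakhtiari} recently proved an upper bound of $\tilde{\mathcal O}(d^{3/2}\sqrt T)$, and Rajaraman and Han~\cite{rajaraman} a lower bound of order $d^{4/3}\sqrt T$. Thus, to our knowledge, it was unknown whether smoothness and strong convexity improve the minimax regret on a general domain at all, and whether the factor $\sqrt\kappa$ is needed.

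In this note we answer both questions. In Section~\ref{sec:estimator} we analyze a Gaussian gradient estimator whose queries are feasible by a recent theorem of Bizeul and Klartag~\cite{bk}. In Section~\ref{sec:algo} we combine it with exponential weights, and replace $\nu$ by a polylogarithmic factor on every convex body. In Section~\ref{sec:lower} we prove matching lower bounds.

Formally, let $K\subset\R^d$ be a convex body; a lower-dimensional domain such as the simplex is treated within its affine hull. In round $t$ an adversary picks a continuously differentiable loss $f_t:K\to[-1,1]$ satisfying
\begin{equation}
\tag{A1}\label{eq:A1}
\frac\alpha2\|x'-x\|^2\le f_t(x')-f_t(x)-\nabla f_t(x)^\top(x'-x)\le\frac\beta2\|x'-x\|^2
\end{equation}
for all $x,x'\in K$. The constants $0<\alpha\le\beta$ are known, $\kappa=\beta/\alpha$, and $\|\cdot\|$ is the Euclidean or operator norm. Simultaneously, the learner picks $x_t\in K$. It then observes $y_t=f_t(x_t)+\xi_t$, where $\xi_t$ is centered and $1$-subgaussian given everything chosen so far; $\xi_t=0$ is allowed. The loss $f_t$ may depend on $(x_i,y_i)_{i<t}$. The regret is
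$$\Reg_T=\max_{x^*\in K}\ \E\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big).$$
When the losses are fixed in advance, this is the expected regret against the best point in hindsight.

Together with Shamir's bound, which covers constant $\kappa$, our results show that for $\kappa\le d$ and $T\ge\kappa^3d^2$,
\begin{equation}
\label{eq:main}
\sup_K\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \Reg_T=\tilde\Theta\big(d\sqrt{\kappa T}\big).
\end{equation}
The upper bound holds for all $\kappa$ and $T$. The lower bound uses adaptivity only for $\kappa>\sqrt d$ or for $T$ exponential in $d$; we do not determine the rate for non-adaptive losses in that range. Throughout, $c$ and $C$ denote positive universal constants, and tildes hide powers of $\log(dT)$.

\section{Gaussian gradient estimator}
\label{sec:estimator}

Let $m$ and $S$ be the mean and covariance of a log-concave distribution on $K$. In general, $K$ contains the ellipsoid $\{x:\|S^{-1/2}(x-m)\|\le r\}$ only for constant $r$. We will instead query at distance nearly $\sqrt d$ in this norm, using the fact that most directions are feasible. The relevance of such Gaussian averages to convex bandits was observed by Fokkema et al.~\cite{fokkema}, whose bound for stochastic losses depends on the mean width of the polar body.

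We use the following result. A \emph{gauge} is the Minkowski functional of a convex body, not necessarily symmetric, that contains the origin in its interior.

\begin{theorem}[Bizeul and Klartag~\cite{bk}]
\label{thm:bk}
There is a number $1\le\Gamma_d\le C\log^C(d+1)$ with the following property. If $Y$ is a log-concave random vector in $\R^d$ with mean zero and identity covariance, and $Z\sim\mathcal N(0,I_d)$, then $\E N(Z)\le\Gamma_d\,\E N(Y)$ for every gauge $N$.
\end{theorem}

\begin{lemma}[Feasibility]
\label{lemma:feasible}
Let $m$ and $S\succ0$ be the mean and covariance of a log-concave random vector $Y\in K$, and let $N$ be the gauge of $S^{-1/2}(K-m)$. Then $N$ is $3\Gamma_d$-Lipschitz. Moreover, if $L\ge1$ and $0<s\le1/(12\Gamma_d\sqrt L)$, then $\Prob(sN(Z)>1/2)\le e^{-L}$.
\end{lemma}

\begin{proof}
Since $N(S^{-1/2}(Y-m))\le1$, Theorem~\ref{thm:bk} gives $\E N(Z)\le\Gamma_d$. The gauge is nonnegative and is a supremum of linear functions $z\mapsto\theta^\top z$. Each of them satisfies $\|\theta\|/\sqrt{2\pi}=\E(\theta^\top Z)_+\le\Gamma_d$, which proves the Lipschitz bound. By Gaussian concentration, $N(Z)\le\Gamma_d+3\Gamma_d\sqrt{2L}\le6\Gamma_d\sqrt L$ with probability at least $1-e^{-L}$.
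\end{proof}

Given $m,S,L,s$ as in Lemma~\ref{lemma:feasible}, draw $Z\sim\mathcal N(0,I_d)$ and let $X=m+sS^{1/2}Z$. Query $x=X$ if $X\in K$, and $x=m$ otherwise. After observing $y=f(x)+\xi$, set
\begin{equation}
\label{eq:estimator}
\tilde g=\frac ys\,S^{-1/2}Z\,\one_E,\quad\text{where } E=\{X\in K,\ |y|\,\|Z\|\le B\}
\end{equation}
and $B=(1+\sqrt{2L})(\sqrt d+\sqrt{2L})$. Since $\E[y^2\mid Z]\le2$, we have
\begin{equation}
\label{eq:variance}
\|S^{1/2}\tilde g\|\le\frac Bs\qquad\text{and}\qquad\E\|S^{1/2}\tilde g\|^2\le\frac{2d}{s^2}.
\end{equation}

Near the boundary, the comparator can be very far from $m$ in the norm defined by $S$. The next theorem shows that this distance enters the bias only with an exponentially small coefficient.

\begin{theorem}[Bias of gradient estimator]
\label{thm:bias}
Suppose that $f:K\to[-1,1]$ satisfies \eqref{eq:A1}. For every $x'\in K$, with $w=S^{-1/2}(m-x')/s$,
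$$\E f(x)-f(x')\le\E\tilde g^\top(m-x')-\frac\alpha4\|m-x'\|^2+2\beta s^2\tr S+10e^{-L/2}(1+\|w\|).$$
\end{theorem}

\begin{proof}
Let $\chi(z)=\min\{1,(2-2sN(z))_+\}$. By Lemma~\ref{lemma:feasible}, $\chi$ is $1$-Lipschitz, and $\chi(Z)=0$ unless $X\in K$. We have $\one_E=\chi(Z)=1$ whenever $sN(Z)\le1/2$, $|\xi|\le\sqrt{2L}$ and $\|Z\|\le\sqrt d+\sqrt{2L}$. These conditions fail with total probability at most $4e^{-L}$. As $\tilde g^\top(m-x')=y\,Z^\top w\,\one_E$ and $\xi$ is centered, the Cauchy--Schwarz inequality gives
$$\big|\E\tilde g^\top(m-x')-\E[\chi(Z)f(X)Z^\top w]\big|\le2\sqrt2\,\|w\|e^{-L/2}.$$
The function $z\mapsto\chi(z)f(m+sS^{1/2}z)$, extended by zero, is Lipschitz on $\R^d$. Gaussian integration by parts yields
$$\E[\chi(Z)f(X)Z^\top w]=\E[\chi(Z)\nabla f(X)^\top(m-x')]+\E[f(X)\nabla\chi(Z)^\top w].$$
The last term is at most $\|w\|e^{-L}$ in absolute value, because $\nabla\chi$ vanishes almost everywhere outside $\{1/2<sN<1\}$. Therefore,
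\begin{equation}
\label{eq:ibp}
\E[\chi(Z)\nabla f(X)^\top(m-x')]\le\E\tilde g^\top(m-x')+4\|w\|e^{-L/2}.
\end{equation}

When $X\in K$, we apply \eqref{eq:A1} at $X$ to bound $f(m)$ from above and $f(x')$ from below. Using also $\|x'-X\|^2\ge\frac12\|x'-m\|^2-\|X-m\|^2$, we get
$$f(m)-f(x')+\frac\alpha4\|m-x'\|^2\le\nabla f(X)^\top(m-x')+\beta\|X-m\|^2.$$
The left-hand side is at most $6$ by Lemma~\ref{lemma:diameter}, and $\E\chi(Z)\ge1-e^{-L}$. Multiplying by $\chi(Z)$ and taking expectations,
\begin{equation}
\label{eq:center}
f(m)-f(x')+\frac\alpha4\|m-x'\|^2\le\E[\chi(Z)\nabla f(X)^\top(m-x')]+\beta s^2\tr S+6e^{-L}.
\end{equation}

Finally, the event that both points $m\pm sS^{1/2}Z$ lie in $K$ is symmetric in $Z$ and has probability at least $1-2e^{-L}$. The term $\nabla f(m)^\top(X-m)$ integrates to zero over this event, so \eqref{eq:A1} gives $\E f(x)\le f(m)+\frac\beta2s^2\tr S+4e^{-L}$. Combining this with \eqref{eq:ibp} and \eqref{eq:center} proves the claim.
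\end{proof}

\section{Bandit algorithm}
\label{sec:algo}

Like Ito~\cite{ito}, we run continuous exponential weights on quadratic surrogate losses. The queries and gradient estimates come from Section~\ref{sec:estimator}.

Translate $K$ so that its centroid is the origin. Let $\Sigma_K$ be the covariance of the uniform distribution on $K$, and let $K'=(1-1/T)K$. In round $t$, form the density
\begin{equation}
\tag{EW}\label{eq:EW}
\pi_t(x)\propto\exp\Big(-\eta\sum_{i<t}\ell_i(x)\Big)\one\{x\in K'\},\quad\text{where }\ell_i(x)=\tilde g_i^\top(x-m_i)+\frac\alpha4\|x-m_i\|^2.
\end{equation}
Let $m_t$ and $\Sigma_t$ be its mean and covariance. The query $x_t$ and the estimate $\tilde g_t$ are generated as in \eqref{eq:estimator}, with $m=m_t$ and $S=S_t:=\Sigma_t+T^{-2}\Sigma_K$.

This choice is admissible, because $m_t$ and $S_t$ are the moments of the log-concave vector $Y+U/T\in K$, where $Y\sim\pi_t$ and $U$ is independent and uniform on $K$. Zrnic and Mazumdar~\cite{zrnic} use such a convex combination with a random point to keep queries on the simplex; here it bounds $S_t$ from below.

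\begin{theorem}[Regret on any convex body]
\label{thm:upper}
Let $T\ge2$, $L=4\log T$, $s=(\kappa+144\Gamma_d^2L)^{-1/2}$ and $\eta=s\sqrt{\log T/T}$. On every convex body $K$, and for all losses satisfying \eqref{eq:A1}, the update \eqref{eq:EW} achieves
$$\Reg_T\le Cd\sqrt{(\kappa+\Gamma_d^2\log T)\,T\log T}=\tilde{\mathcal O}\big(d\sqrt{\kappa T}\big).$$
\end{theorem}

\begin{proof}
Let $c_0,C_0$ be the constants in Lemma~\ref{lemma:logconcave}~(a). If $\eta B/s>c_0$, then $T\le C(d+\log T)\log^2T$, and hence $T\le Cd\log^2T$. In this case the trivial bound $\Reg_T\le2T\le C\sqrt{dT}\log T$ suffices. We therefore assume $\eta B/s\le c_0$.

Dropping the quadratic part of $\ell_t$ and applying Lemma~\ref{lemma:logconcave}~(a), which is permitted by \eqref{eq:variance}, we find
$$\log\int e^{-\eta\sum_t\ell_t}\,d\pi_1=\sum_{t=1}^T\log\int e^{-\eta\ell_t}\,d\pi_t\le C_0\eta^2\sum_{t=1}^T\|S_t^{1/2}\tilde g_t\|^2.$$
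Fix $x^*\in K$, and let $Q$ be the uniform distribution on $(1-1/T)^2x^*+K'/T$. This set is contained in $K'$ and has $\pi_1$-measure $T^{-d}$. By Jensen's inequality, the left-hand side above is at least $-d\log T-\eta\sum_t\int\ell_t\,dQ$. Together with \eqref{eq:variance}, this gives
\begin{equation}
\label{eq:surrogate}
-\E\sum_{t=1}^T\int\ell_t\,dQ\le\frac{d\log T}{\eta}+\frac{2C_0\eta dT}{s^2}.
\end{equation}

Every $x'$ in the support of $Q$ is a convex combination of $x^*$ and a point of $K$, with weight at most $2/T$ on the latter. Hence $f_t(x')\le f_t(x^*)+4/T$. Also, $S_t\succeq T^{-2}\Sigma_K$ and Lemma~\ref{lemma:logconcave}~(b) imply $\|S_t^{-1/2}(m_t-x')\|\le4dT$. We apply Theorem~\ref{thm:bias} conditionally on the past and on $f_t$. Since $\beta s^2\le\alpha$ and $e^{-L/2}=T^{-2}$,
$$\E[f_t(x_t)-f_t(x^*)]\le-\E\int\ell_t\,dQ+2\alpha\,\E\tr S_t+\frac4T+\frac{10}{T^2}\Big(1+\frac{4dT}s\Big).$$

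It remains to bound the traces. Lemma~\ref{lemma:diameter} gives $\alpha\tr\Sigma_1\le16$ and $\alpha\tr\Sigma_K\le16$. For $t\ge2$, the function $-\log\pi_t$ is $\frac12\eta\alpha(t-1)$-strongly convex, so $\alpha\tr\Sigma_t\le\frac{2d}{\eta(t-1)}$ by Lemma~\ref{lemma:logconcave}~(c). Summing over $t$ and using \eqref{eq:surrogate},
$$\Reg_T\le C\Big(\frac{d\log T}\eta+\frac{\eta dT}{s^2}+\frac ds\Big)\le\frac{Cd\sqrt{T\log T}}s.\qedhere$$
\end{proof}

The algorithm needs no barrier. Besides membership tests, it uses only the first two moments of explicit log-concave densities, which can be approximated by sampling~\cite{lv}. We have stated the guarantee for exact moments.

\section{Lower bounds}
\label{sec:lower}

In this section $K$ is the unit ball and the noise is i.i.d.\ $\mathcal N(0,1)$. An adversary in the noiseless model can simulate this noise by adding truncated random constants to rescaled losses, at the cost of a factor $\mathcal O(\sqrt{\log T})$. We write $I(\cdot\,;\cdot)$ for mutual information.

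\subsection{Adaptive losses}

The hard losses are paraboloids with a shallow valley that leads from the center $\mu$ to a hidden point $u$. For $R>0$, let
$$\phi_R(r)=\begin{cases}R^2/4-r^2/2,&0\le r\le R/2,\\ (R-r)_+^2/2,&r\ge R/2.\end{cases}$$
Given $a>0$, define
\begin{equation}
\label{eq:valley}
F_{\mu,u}(x)=\frac12\|x-\mu\|^2-(1-a)\,\phi_R(\|x-\mu-v\|),\quad\text{where } v=2(u-\mu),\ R=\|v\|+2a.
\end{equation}
Lemma~\ref{lemma:valley} shows that a query reveals very little about $u$ unless $u-\mu$ is unusually well aligned with $x-\mu$ or with $\mu$. The adversary keeps $\mu$ at the posterior mean of $u$. Each revealed alignment moves this mean, and a bounded martingale cannot move often.

\begin{theorem}[Adaptive losses]
\label{thm:adaptive}
Let $d\geq 3$, $2000\le\kappa\le d/(336\log d)$ and $T\ge\kappa^3d^2$. For every learner there is an adversary whose losses satisfy \eqref{eq:A1} with $\beta=2$ and $\alpha=2/\kappa$, and for which
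$$\Reg_T\ge c\,d\sqrt{\kappa T/\log d}.$$
\end{theorem}

\begin{proof}
Set
$$a=\frac2\kappa,\qquad\lambda^2=\frac{672\log d}d,\qquad\rho^4=\frac d{41600\,a^3\lambda^2T}.$$
The hypotheses imply $672/d\le\lambda^2\le a\le10^{-3}$ and $\rho\le1/3$. Draw $u$ uniformly from $\{\pm d^{-1/2}\}^d$. The comparator will be $\rho u$.

\emph{The adversary.} We define the losses together with a filtration. Let $\F_0$ be generated by the learner's random seed, and let $\mu_t=\E[u\mid\F_{t-1}]$. Call round $t$ \emph{active} if $\|\mu_t\|\le1/2$. In an inactive round, set $f_t(x)=\frac12\|x-\rho u\|^2$ and $\F_t=\F_{t-1}$. All later rounds are then inactive as well, and they contribute nonnegative regret. In an active round, set
$$f_t(x)=\rho^2F_{\mu_t,u}(x/\rho).$$
By Lemma~\ref{lemma:valley}~(a), all these losses satisfy \eqref{eq:A1} and map $K$ into $[-1,1]$.

In an active round, $x_t$ is $\F_{t-1}$-measurable. Let $\theta_{t,1},\dots,\theta_{t,4}$ be the unit vectors in the directions $\pm(x_t/\rho-\mu_t)$ and $\pm\mu_t$, with a fixed unit vector used in place of a zero direction. Define
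$$A_{t,j}=\{\theta_{t,j}^\top(u-\mu_t)>\lambda\},\qquad P_{t,j}=\Prob(A_{t,j}\mid\F_{t-1}),\qquad b_{t,j}=\one_{A_{t,j}}\one\{P_{t,j}\ge d^{-4}\},$$
and let $\F_t$ be generated by $\F_{t-1}$, $y_t$ and the four bits $b_{t,j}$. In inactive rounds put $b_{t,j}=0$. By Bayes' rule, the posterior of $u$ depends on the past queries, observations and bits, but not otherwise on the seed. An adversary who knows $u$ can therefore compute $\mu_t$ before round $t$.

\emph{Alignments are rare.} Call an active round \emph{bad} if some $A_{t,j}$ occurs, and \emph{good} otherwise. Since $b_{t,j}$ is $\F_t$-measurable,
$$\E[b_{t,j}\,\theta_{t,j}^\top(\mu_{t+1}-\mu_t)]=\E[b_{t,j}\,\theta_{t,j}^\top(u-\mu_t)]\ge\lambda\,\E b_{t,j}.$$
By the Cauchy--Schwarz inequality, $\lambda^2\,\E b_{t,j}\le\E\|\mu_{t+1}-\mu_t\|^2$. Martingale increments are orthogonal, so the right-hand sides sum over $t$ to at most $1$. Hence
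\begin{equation}
\label{eq:bad}
\E\sum_{t,j}b_{t,j}\le\frac4{\lambda^2}\qquad\text{and}\qquad M:=\E[\text{number of bad rounds}]\le\frac4{\lambda^2}+\frac{4T}{d^4}.
\end{equation}

\emph{Information accumulates slowly.} A bit with mean $P\ge d^{-4}$ has entropy at most $P\log(e/P)\le5P\log d$. By \eqref{eq:bad}, the entropies of the bits $b_{t,j}$ given $\F_{t-1}$ sum to at most $20\log d/\lambda^2$. For the observation in an active round, we compare with a unit-variance Gaussian centered at $\rho^2\bar F_{\mu_t}(x_t/\rho)$, where $\bar F$ is the function in Lemma~\ref{lemma:valley}~(c). This center is $\F_{t-1}$-measurable. The conditional information in $y_t$ is therefore at most half the expected squared distance between the center and $f_t(x_t)$. That distance is at most $50\rho^2a^{3/2}\lambda$ in a good round and $3\rho^2$ in a bad one. The chain rule and $d^{-4}\le a^3\lambda^2$ now give
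$$I(u;\F_T)\le\frac{20\log d}{\lambda^2}+\frac{\rho^4}2\big(2500a^3\lambda^2T+9M\big)\le\frac{21\log d}{\lambda^2}+1300\rho^4a^3\lambda^2T=\frac d{16}.$$
On the other hand, the coordinates of $u$ are independent, so Pinsker's inequality yields
$$I(u;\F_T)\ge\sum_{i=1}^dI(u_i;\F_T)\ge\frac d2\,\E\|\mu_{T+1}\|^2.$$
Thus $\E\|\mu_{T+1}\|^2\le1/8$. If some round is inactive, then $\|\mu_{T+1}\|>1/2$. By Markov's inequality, all rounds are active with probability at least $1/2$.

\emph{Regret.} By Lemma~\ref{lemma:valley}, the regret against $\rho u$ is at least $3a\rho^2/8$ in a good round and at least $-3\rho^2$ in a bad round. Since $T\ge d^2$, \eqref{eq:bad} gives $4M\le aT/16$. The expected regret, averaged over $u$, is therefore at least
$$\rho^2\Big(\frac{3aT}{16}-4M\Big)\ge\frac{\rho^2aT}8=c\,d\sqrt{\frac{\kappa T}{\log d}}.$$
Some fixed $u$ attains at least this average.
\end{proof}

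The class of losses grows with $\kappa$, so Theorem~\ref{thm:adaptive} also covers $d/(336\log d)\le\kappa\le d$ up to a logarithmic factor. This establishes \eqref{eq:main}.

\subsection{A fixed loss}

For $\kappa\le\sqrt d$ the adversary does not need to adapt. We use the idea of Rajaraman and Han~\cite{rajaraman} of confining all information about the minimizer to a tube around the graph of a random matrix. We make the construction smooth and strongly convex, with a tube whose width is set by $\kappa$.

\begin{theorem}[Fixed loss]
\label{thm:fixed}
Let $d\ge C$ be even, $23\le\kappa\le\sqrt d$ and $\kappa^3d^2\le T\le e^{d/4}$. There are $\alpha,\beta$ with $\beta/\alpha=\kappa$ such that, for every learner, some fixed loss $f_t=f$ satisfying \eqref{eq:A1} gives
$$\Reg_T\ge c\,d\sqrt{\kappa T}.$$
\end{theorem}

\begin{proof}
Let $n=d/2$, $a=23/\kappa\in[n^{-1/2},1]$ and $\rho^2=\varepsilon^2n^2/(a^3T)$, where $\varepsilon\in(0,1)$ is a small universal constant. Write $x=(p,q)\in\R^n\times\R^n$. Let $u\in\R^n$ and $W\in\R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. The event $\mathcal G=\{\|W\|\le3,\ 1/2\le\|u\|\le2\}$ has probability tending to $1$ as $n\to\infty$.

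\emph{The loss.} Fix a smooth radial function $\zeta:\R^d\to[0,1]$ that equals $1$ on the unit ball, vanishes outside the ball of radius $2$, and has gradient and Hessian bounded in norm by $C$. For $w=(w_1,w_2)$, let
$$G(w)=\sqrt{1+\|w\|^2}-1-c_1\zeta(w)\,u^\top w_1.$$
The Hessian of the square root lies between $0$ and $I_d$, and is at least $5^{-3/2}I_d$ for $\|w\|\le2$. We can thus fix a universal $c_1\in(0,1)$ such that $G$ is convex and $2$-smooth whenever $\|u\|\le2$. Define
$$f(x)=\rho a\Big(G(w(x))+\frac12\|x\|^2\Big),\quad\text{where } w(x)=\Big(p,\frac{q-Wp}{\sqrt a}\Big).$$
On $\mathcal G$ we have $a\|w(x)\|^2\le11\|x\|^2$. Hence $f$ satisfies \eqref{eq:A1} with $\alpha=\rho a$ and $\beta=23\rho$, and $|f|\le7\rho\le1$ on $K$. Still on $\mathcal G$, the point $x^*=\frac{c_1}{11}(u,Wu)$ lies in $K$ and satisfies
\begin{equation}
\label{eq:optimum}
f(x^*)\le\rho a\|u\|^2\Big(\frac{11}2\cdot\frac{c_1^2}{121}-\frac{c_1^2}{11}\Big)\le-\frac{\rho ac_1^2}{88}.
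\end{equation}
We run the learner on $f$ for all values of $(W,u)$ and restrict to $\mathcal G$ at the end. Let $\mathcal H=(x_t,y_t)_{t\le T}$, $x_t=(p_t,q_t)$ and $\zeta_t=\zeta(w(x_t))$.

\emph{Little is learned about $W$.} The posterior of $W$ given $(u,\mathcal H)$ has density proportional to $\exp(-\frac12\sum_t(y_t-f(x_t))^2)$ with respect to the prior. At the true $W$, its logarithmic gradient is the martingale $\sum_t\xi_t\nabla_Wf(x_t)$. On $K$, the Frobenius norm of $\nabla_Wf$ is at most $C\rho\sqrt a(1+\|u\|)$. By the Gaussian logarithmic Sobolev inequality~\cite{gross} and the independence of $W$ and $u$,
$$I(W;\mathcal H)\le I(W;\mathcal H\mid u)\le\frac1{2n}\sum_{t=1}^T\E\|\nabla_Wf(x_t)\|_{\mathrm F}^2\le\frac{C\rho^2aT}n\le C\varepsilon^2n^2.$$

\emph{Few directions of the tube are found.} Let $k=\lceil\varepsilon n\rceil$. Let $\mathcal E$ be the event that there are rounds $t_1,\dots,t_k$ such that, for each $j$,
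$$\|q_{t_j}-Wp_{t_j}\|\le2\sqrt a\qquad\text{and}\qquad\mathrm{dist}\big(p_{t_j},\mathrm{span}\{p_{t_i}:i<j\}\big)\ge10\sqrt a.$$
Suppose first that $W$ is drawn independently of $\mathcal H$, and fix a tuple that satisfies the distance conditions. Given $(Wp_{t_i})_{i<j}$, the vector $Wp_{t_j}$ is Gaussian with covariance at least $(100a/n)I_n$. The unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$, so this vector lies in a given ball of radius $2\sqrt a$ with probability at most $(4e/100)^{n/2}\le e^{-n}$. Under independence, $\mathcal E$ thus has probability at most $(Te^{-n})^k\le e^{-nk/2}$. Under the true joint law, the data processing inequality gives
$$\Prob(\mathcal E)\le\frac{I(W;\mathcal H)+\log2}{nk/2}\le C\varepsilon+\frac2n.$$

\emph{Little is learned about $u$.} Given $W$, the observations follow a linear model in $u$ with adaptively chosen design vectors $-\rho ac_1\zeta_tp_t$. The posterior of $u$ given $(W,\mathcal H)$ is therefore Gaussian, with some mean $\mu$ and covariance $\frac1n(I_n+V)^{-1}$, where
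$$V=\frac{c_1^2\varepsilon^2n}{aT}\sum_{t=1}^T\zeta_t^2\,p_tp_t^\top.$$
Note that $\zeta_t\ne0$ implies $\|q_t-Wp_t\|\le2\sqrt a$. Outside $\mathcal E$, choosing rounds greedily thus gives a subspace of dimension less than $k$ that is within $10\sqrt a$ of every $p_t$ with $\zeta_t\ne0$. We use $V(I_n+V)^{-1}\preceq I_n$ on this subspace and $V(I_n+V)^{-1}\preceq V$ on its orthogonal complement. This yields
$$\E\|\mu\|^2=\frac1n\,\E\tr\big(V(I_n+V)^{-1}\big)\le\varepsilon+100\varepsilon^2+\Prob(\mathcal E)\le C\varepsilon+\frac2n.$$

\emph{Regret.} We have $f(x_t)\ge-\rho ac_1\zeta_t\,u^\top p_t$. The vector $\zeta_tp_t$ is determined by $(W,\mathcal H)$ and has norm at most $1$, so
$$\E[\one_{\mathcal G}f(x_t)]\ge-\rho ac_1\Big(\E\|\mu\|+\sqrt{\Prob(\mathcal G^c)}\Big).$$
For small $\varepsilon$ and large $n$, this and \eqref{eq:optimum} give $\E[\one_{\mathcal G}(f(x_t)-f(x^*))]\ge\rho ac_1^2/200$ for every $t$. Hence some $(W,u)\in\mathcal G$ has regret at least $c\rho aT=c\varepsilon n\sqrt{T/a}$, which is the claimed bound.
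\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}
\label{lemma:logconcave}
There are universal constants $c_0,C_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] A centered, log-concave real random variable $Y$ with standard deviation $\sigma\le c_0$ satisfies $\log\E e^Y\le C_0\sigma^2$.
\item[(b)] If $K$ has its centroid at the origin, then $\|\Sigma_K^{-1/2}x\|\le d+1$ for all $x\in K$.
\item[(c)] If $\pi$ is a density on a convex body and $-\log\pi$ is $\gamma$-strongly convex, then the covariance of $\pi$ is at most $I_d/\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Log-concave variables satisfy $\E|Y|^k\le(Ck\sigma)^k$; see~\cite{lv}. Hence $\E e^Y\le1+\sum_{k\ge2}(Ce\sigma)^k$, which gives (a). Part (b) is due to Kannan, Lov\'asz and Simonovits~\cite{kls}. Part (c) is the Brascamp--Lieb inequality~\cite{bl} for linear functions.
\end{proof}

\begin{lemma}
\label{lemma:diameter}
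If $f:K\to[-1,1]$ satisfies \eqref{eq:A1}, then $\alpha\|x-x'\|^2\le16$ for all $x,x'\in K$.
\end{lemma}

\begin{proof}
By strong convexity, $\frac\alpha8\|x-x'\|^2\le\frac12f(x)+\frac12f(x')-f\big(\frac{x+x'}2\big)\le2$.
\end{proof}

\begin{lemma}
\label{lemma:valley}
Let $\lambda>0$, $\lambda^2\le a\le10^{-3}$, $\|u\|=1$ and $\|\mu\|\le1/2$. Let $F=F_{\mu,u}$ be as in \eqref{eq:valley}. Then,
\begin{itemize}
\item[(a)] $F$ satisfies \eqref{eq:A1} on $\R^d$ with $\alpha=a$ and $\beta=2$, and $-3\le F(x)-\frac12\|x-\mu\|^2\le0$;
\item[(b)] $F(u)\le-a/2$;
\item[(c)] there is a function $\bar F_\mu$, not depending on $u$, such that $|F-\bar F_\mu|\le3$ everywhere, and
$$F(x)\ge-a/8\qquad\text{and}\qquad|F(x)-\bar F_\mu(x)|\le50a^{3/2}\lambda$$
whenever $|(x-\mu)^\top(u-\mu)|\le\lambda\|x-\mu\|$ and $|\mu^\top(u-\mu)|\le\lambda\|\mu\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $1\le\|v\|\le3$.

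\textit{(a)} The function $w\mapsto\phi_R(\|w\|)$ is continuously differentiable and piecewise smooth. Its Hessian is $-I_d$ for $\|w\|<R/2$ and zero for $\|w\|>R$. In between, the eigenvalues are $1$ and $-(R-\|w\|)/\|w\|\in[-1,0]$. Off two spheres, the Hessian of $F$ therefore lies between $aI_d$ and $2I_d$, which gives \eqref{eq:A1}. The second claim follows from $0\le\phi_R\le R^2/4\le3$.

\textit{(b)} At $x=u$ we have $\|x-\mu\|=\|x-\mu-v\|=\|v\|/2\le R/2$. Since $R^2/4\ge\|v\|^2/4+a\|v\|$,
$$F(u)=\frac{\|v\|^2}8-(1-a)\Big(\frac{R^2}4-\frac{\|v\|^2}8\Big)\le a\|v\|\Big(\frac{\|v\|}8-(1-a)\Big)\le-\frac a2.$$

\textit{(c)} Let $r=\|x-\mu\|$ and $\sigma_0=2\sqrt{1-\|\mu\|^2}\in[\sqrt3,2]$. Define
$$D(\tau,\sigma)=\sqrt{\sigma^2-\tau^2+(r-\tau)^2},\qquad h(\tau,\sigma)=2a+\sigma-D(\tau,\sigma),$$
and set $\bar F_\mu(x)=\frac12r^2-\frac{1-a}2h(0,\sigma_0)_+^2$. Since $h(0,\sigma_0)\le2a$, part (a) gives $|F-\bar F_\mu|\le3$.

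Now take $\tau=(x-\mu)^\top v/r$, or $\tau=0$ if $r=0$, and take $\sigma=\|v\|$. Then $D=\|x-\mu-v\|$ and $h=R-D$. Because $\|u\|=1$, we have $\sigma^2=\sigma_0^2-8\mu^\top(u-\mu)$. The two hypotheses thus place $(\tau,\sigma)$ in the box
$$|\tau|\le2\lambda,\qquad|\sigma-\sigma_0|\le2\lambda.$$
Throughout this box, $1.6\le\sigma\le2.1$ and $\sigma-D\le\tau^2/\sigma\le3a$. Consequently $h\le5a$ and $D\ge1.5\ge\sigma/2+a$. It follows that
$$F(x)=\frac12r^2-\frac{1-a}2h(\tau,\sigma)_+^2\ge-13a^2\ge-\frac a8.$$
At any point of the box where $h>0$, we have $D<\sigma+2a$. This gives $(r-\tau)^2\le\tau^2+4a\sigma+4a^2\le13a$, and so $r\le6\sqrt a$. At such a point,
$$|\partial_\tau h|=\frac rD\le4\sqrt a\qquad\text{and}\qquad|\partial_\sigma h|=\frac{|D-\sigma|}D\le2a\le\sqrt a.$$
Hence $\frac12h_+^2$ differs from its value at the center $(0,\sigma_0)$ of the box by at most $5a\cdot5\sqrt a\cdot2\lambda=50a^{3/2}\lambda$.
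\end{proof}

\end{document}
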